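\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,pifont}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\uh}{\widehat u}
\newcommand{\uval}{\widehat u_{\mathrm{val}}}
\newcommand{\utrim}{\widehat u_{\mathrm{trim}}}
\newcommand{\PN}{\mathcal P_N(\alpha,\gamma)}

\title{Optimal Train--Test Alignment in Residual Expansion:\\
Sharp Certificates and a Critical Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang et al.\ (2026) bound the probability that the mean of $M$ training
gradients is misaligned with the mean of $K$ test gradients. Their certificate
needs only second moments and has order
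$(1/M+1/K)/d_\parallel+1/(MKd_2)$, where $d_\parallel$ and $d_2$ are effective
dimensions. We improve it under the same assumption and prove matching lower
bounds. For the same statistic, we show that the misalignment probability is a
one-example tail probability up to a second-order error. This gives the exact
worst-case leading constant, which is smaller than theirs for unequal sample
sizes, by a factor of up to the golden ratio. We then show that one validation
step inside the training set lowers the training term from $1/(Md_\parallel)$
to $O(1/(M^2d_2))$. For $M\ge d_\parallel/d_2$, the resulting rate
$1/(Kd_\parallel)+1/(M^2d_2)$ is the best width-free rate of any rule for
choosing a direction. Finally, we locate a critical width. At fixed effective
dimensions and width $N$, finding a population descent direction with failure
probability $\delta$ takes $\min\{\delta^{-1/2},N^{1/6}\}$ examples, up to a
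factor $\log(1/\delta)$. The training mean needs order $1/\delta$, and the
guarantees of sub-Gaussian mean estimators need order $\sqrt N$.
\end{abstract}

\section{Introduction}

A trained residual network can be grown by inserting a block with zero output
and moving it along a direction computed from training gradients. To first
order, this step lowers the held-out loss exactly when the direction has
positive inner product with the held-out gradient. How often this fails is a
basic finite-sample question about model growth.

\citet{cheng} bounded the failure probability under conditions on how the
gradient distribution scales with width. \citet[Theorem~1]{zhang} removed those
conditions. For the training and test mean gradients $\mu_M$ and $g_K$, they
proved
\begin{equation}\label{eq:source}
\Pr(\mu_M^\top g_K\le0)\le B_{\mathrm{exact}}:=\frac{\Xi}{1+\Xi},
\qquad
\Xi=\frac1{Md_\parallel}+\frac1{Kd_\parallel}+\frac1{MKd_2},
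\end{equation}
assuming only a finite second moment and a nonzero mean. To our knowledge, this
is the best existing certificate in terms of the effective dimensions
$d_\parallel$ and $d_2$.

Two questions remain. First, \eqref{eq:source} is Cantelli's inequality, so it
uses only the mean and variance of the inner product. Is it sharp for two
averages drawn from one distribution? Second, the expansion argument accepts
any direction computed from the training set. Is the training mean the best
choice? We answer both questions without adding an assumption.

For the training mean, misalignment is caused by a single extreme example, up
to an error of second order in the inverse sample sizes. One distribution
cannot be worst for two different sample sizes at once. As a result, for
$K\le M$ the coefficient $1/M+1/K$ in \eqref{eq:source} can be replaced by
$\max\{1/K,(M+K)/M^2\}$, and by nothing smaller.

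The dominance of single examples suggests a better direction: form two block
means and let a third choose between them. This makes the training error
quadratically small. At large widths no rule does better, because one harmful
example can be made indistinguishable from the others. Such concealment needs
a width of order $M^6$. Below that width, another rule has exponentially small
training error, even when the mean gradient cannot be estimated in norm.

\paragraph{Contributions.}
\ding{182} We prove a two-sided, instance-specific bound for the probability in
\eqref{eq:source} and determine its worst case to first order
(Theorem~\ref{thm:mean}).
\ding{183} We give a tuning-free direction whose training term is
$O(1/(M^2d_2))$, with a matching lower bound against all rules
(Theorem~\ref{thm:minimax}).
\ding{184} We identify the width at which the optimal training error passes
from exponential to polynomial (Theorem~\ref{thm:width} and
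Corollary~\ref{cor:width}).

\section{Related Work}

Closest to our work is \citet{zhang}, whose setting and effective dimensions we
adopt; the expansion framework is due to \citet{cheng}. The same two variance
terms govern high-dimensional mean tests \citep{chenqin}. The principle that a
heavy-tailed sum deviates through one large summand is classical, as is the
truncation we use to exploit it \citep{fuk,nagaev}. So is the rate $o(1/n)$ for
a fixed law with finite variance \citep{baum}. Theorem~\ref{thm:mean} adds an
error controlled by $d_\parallel$ and $d_2$ alone, and the sharp two-sample
constant. Exponential inequalities for bilinear statistics require stronger
tail conditions \citep{glz}. Rare atoms are a standard source of lower bounds
in mean estimation \citep{catoni,devroye}. Selecting among block means goes
back to the median-of-means method \citep{nemirovsky,minsker,hsu}, on which our
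rules build. The estimator of \citet{lm19} has optimal Euclidean error, but
that error certifies alignment only once $M$ exceeds the ratio of total
variance to squared signal. Its direction-dependent refinement \citep{lm20}
assumes moment equivalence and retains a tail sum of the covariance
eigenvalues. Theorem~\ref{thm:minimax} does not involve the total variance, and
Theorem~\ref{thm:width} involves only its cube root.

\section{Assumptions and Notation}

Fix a trained model $f=f_{\mathrm{top}}\circ f_{\mathrm{bot}}$, split at an
insertion point of width $N$, and a loss $\ell$. The activation gradient of an
example $(x,y)$ is
$q=\nabla_z\ell(f_{\mathrm{top}}(z),y)|_{z=f_{\mathrm{bot}}(x)}\in\mathbb R^N$.
Vector norms are Euclidean. Unless stated otherwise, $c$ and $C$ are positive
universal constants whose values may change between occurrences.

\subsection{Basic Assumptions}

Our only hypothesis is that of \citet[Theorem~1]{zhang}.

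\begin{assumption}[Independent samples with finite variance]\label{ass}
The $M$ training gradients and the $K$ test gradients are independent copies of
$q$, where $\E\|q\|^2<\infty$ and $\bar\mu:=\E q\ne0$.
\end{assumption}

\subsection{Key Alignment Quantities}

Let $\mu_M$ and $g_K$ be the two sample means and let
$p_{M,K}:=\Pr(\mu_M^\top g_K\le0)$. We write $g_\infty:=\bar\mu$, so that
$K=\infty$ describes alignment with the population gradient. With
$\Sigma=\operatorname{Cov}(q)$, the effective dimensions are
\[
d_\parallel:=\frac{\|\bar\mu\|^4}{\bar\mu^\top\Sigma\bar\mu},
\qquad
d_2:=\frac{\|\bar\mu\|^4}{\tr(\Sigma^2)}.
\]
They satisfy $d_2\le d_\parallel^2$. For $0<\alpha\le\sqrt\gamma$, let $\PN$ be
the set of laws on $\mathbb R^N$ that satisfy Assumption~\ref{ass} with
$1/d_\parallel\le\alpha$ and $1/d_2\le\gamma$. For a given model one takes
\[
\alpha=1/d_\parallel,\qquad \gamma=1/d_2,
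\]
passing to a limit if either is zero. Set
\[
v:=\alpha\Big(\frac1M+\frac1K\Big),\qquad
w:=\frac{\gamma}{MK},\qquad
r:=6w+35v^2 .
\]
Then $\Xi=v+w$, and $r\le146\,\gamma/\min\{M,K\}^2$ is of second order.

The \emph{opposition} of an example is $Z:=1-\bar\mu^\top q/\|\bar\mu\|^2$. It
has mean zero and variance $1/d_\parallel$. Define
\[
J(t):=M\Pr(Z\ge tM)+K\Pr(Z\ge tK),
\qquad
\kappa:=\max\Big\{\frac1{\min\{M,K\}},\frac{M+K}{\max\{M,K\}^2}\Big\}.
\]

A \emph{rule} is a measurable, possibly randomized, map from the $M$ training
gradients to a vector $\uh\in\mathbb R^N$. It may depend on
$\alpha,\gamma,M,K,N$. The minimax misalignment probability is
\[
p^*_{M,K}(N):=\inf_{\uh}\ \sup_{\PN}\ \Pr(\uh^\top g_K\le0).
\]
For $M\ge3$, let $U_1,U_2,V$ be the means of three disjoint training blocks of
size $\lfloor M/3\rfloor$. The \emph{validated direction} is
\[
\uval:=\begin{cases}U_1,&U_1^\top V\ge U_2^\top V,\\
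U_2,&\text{otherwise.}\end{cases}
\]

\section{Main Results}

\subsection{Main Theorems}

We begin with the statistic in \eqref{eq:source}. All proofs are in the
supplementary material.

\begin{theorem}[Sharp alignment of the sample means]\label{thm:mean}
Let $M,K$ be finite and let the law of $q$ belong to $\PN$.
\begin{enumerate}
\item[(a)] For every $0<\varepsilon\le1/3$,
\[
J(1+\varepsilon)-\frac r{\varepsilon^2}\le p_{M,K}\le
J(1-\varepsilon)+\frac r{\varepsilon^2}.
\]
\item[(b)] We have $p_{M,K}\le B_{\mathrm{sharp}}:=\kappa\alpha+9r$.
\item[(c)] For every $N$, some law in $\PN$ has
$p_{M,K}\ge\kappa\alpha-3v^2$.
\end{enumerate}
\end{theorem}

Part (a) replaces both first-order terms of \eqref{eq:source} by a tail of one
scalar variable. For example, if $Z<\frac23\min\{M,K\}$ almost surely, those
terms vanish and $p_{M,K}\le9r$, whatever the tails of $q$ in other directions.

Parts (b) and (c) show that, for fixed $\alpha,\gamma$ and $M,K\to\infty$, the
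worst case is $(1+o(1))\kappa\alpha$. If $x\ge1$ is the ratio of the larger
sample size to the smaller, then \eqref{eq:source} overshoots by the factor
$\min\{x,1+1/x\}$. This factor is largest, and equal to the golden ratio, at
$x=(1+\sqrt5)/2$.

For $M=K$ the leading constant in \eqref{eq:source} is correct, and for all
$M,K$ the first-order terms have the correct order. Any further worst-case gain
must therefore come from a different direction.

\begin{theorem}[Minimax-optimal alignment]\label{thm:minimax}
In (a) and (b), let $M\ge3$ and $m=\lfloor M/3\rfloor$, and let the law of $q$
belong to $\PN$.
\begin{enumerate}
\item[(a)] For $1\le K\le\infty$,
\[
\Pr(\uval^\top g_K\le0)\le B_{\mathrm{val}}:=
\frac{\big(\sqrt\alpha+\sqrt{18\gamma/m}\,\big)^2}{K}
+\min\Big\{\frac{5\alpha}m,\frac{59\gamma}{m^2}\Big\}.
\]
\item[(b)] If $\uval'$ is the validated direction of the test sample and
$m'=\lfloor K/3\rfloor\ge1$, then
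\[
\Pr(\uval^\top\uval'\le0)\le111\,\gamma\Big(\frac1m+\frac1{m'}\Big)^2.
\]
\item[(c)] For all $M,N\ge1$ and $1\le K\le\infty$, we have
$p^*_{M,K}(N)\ge\alpha/K-3(\alpha/K)^2$. Moreover, let
\[
\delta_*:=\min\Big\{1,\frac\alpha M,\frac\gamma{M^2}\Big\},
\qquad n_*:=\max\Big\{1,\frac{2M}{2+\alpha}\Big\}.
\]
If $N\ge Cn_*^2/\delta_*^2$, then
$p^*_{M,K}(N)\ge c\min\{1,\alpha/K+\delta_*\}$.
\end{enumerate}
\end{theorem}

Suppose that $M\ge\gamma/\alpha=d_\parallel/d_2$. This ratio is below $3$ in
every row of the table of LLaMA-style models in \citet{zhang}. Parts (a) and
(c) then give, up to universal constants,
\begin{equation}\label{eq:rate}
\sup_N p^*_{M,K}(N)\asymp
\min\Big\{1,\ \frac1{Kd_\parallel}+\frac1{M^2d_2}\Big\}.
\end{equation}
For $K=\infty$ they give $\sup_Np^*_{M,\infty}(N)\asymp\delta_*$ with no
condition on $M$.

At fixed effective dimensions, this improves on \eqref{eq:source} in three
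ways. Against the population gradient, the rate drops from $1/M$ to $1/M^2$.
When $K\to\infty$ with $K=o(M^2)$, both $B_{\mathrm{val}}$ and $p^*_{M,K}(N)$
equal $(1+o(1))/(Kd_\parallel)$; at $M=K$ this is half of \eqref{eq:source}.
Finally, by (b), two independent estimates from $M$ examples each disagree with
probability $O(1/M^2)$, against $1/M$ for sample means.

These certificates apply directly to residual expansion.

\begin{corollary}[Direct train--test expansion]\label{cor:expansion}
Let $f_\eta(x)=f_{\mathrm{top}}(f_{\mathrm{bot}}(x)-\eta\uh)$. Take either
$\uh=\mu_M$ and $B=\min\{B_{\mathrm{exact}},B_{\mathrm{sharp}}\}$, or
$\uh=\uval$ and $B=B_{\mathrm{val}}$. With probability at least $1-B$, there is
a sample-dependent $\eta_0>0$ such that $f_\eta$ has smaller average loss than
$f$ on the $K$ test examples for all $0<\eta\le\eta_0$.
\end{corollary}

The path $f_\eta$ is the zero-initialized output bias used by \citet{zhang}.
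The event in Corollary~\ref{cor:expansion} is the only place where alignment
enters the proof of their Theorem~2, so $B$ can replace $B_{\mathrm{exact}}$
there.

\subsection{The Role of Width}

The lower bound $1/(M^2d_2)$ was stated for large $N$. This restriction is
necessary, and its order is correct. Put $A:=1+\alpha$ and
$\tau:=\tr\Sigma/\|\bar\mu\|^2$. For an even integer $k\ge2$, form three
disjoint groups of $k$ training blocks, each block of size
$m=\lfloor M/(3k)\rfloor$. The \emph{trimmed direction} $\utrim$ is computed as
follows.
\begin{enumerate}
\item In each block of the first group, record the largest norm among its first
$\lceil48A\rceil$ gradients. Let $\rho$ be a median of these $k$ numbers.
\item Let $U_1,\dots,U_k$ be the block means of $q\,\one\{\|q\|\le\rho\}$ in
the second group.
\item Let $V_1,\dots,V_k$ be the block means of $q$ in the third group. Score
$U_i$ by a median of $U_i^\top V_1,\dots,U_i^\top V_k$. Return the average of
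the $k/2$ vectors $U_i$ with the highest scores.
\end{enumerate}

\begin{theorem}[Exponential alignment]\label{thm:width}
Let the law of $q$ belong to $\PN$, and let
\[
m_*:=A+\gamma/A+\big(A\sqrt\gamma\,\tau\big)^{1/3}.
\]
If $M\ge Ckm_*$, then
$\Pr\big(\utrim^\top\bar\mu<\|\bar\mu\|^2/4\big)\le(k+3)e^{-k/8}$.
\end{theorem}

\begin{corollary}[Critical width]\label{cor:width}
Let $N_*:=M^6/(A\gamma)^2$.
\begin{enumerate}
\item[(a)] For every $N$,
\[
p^*_{M,\infty}(N)\le C\exp\Big(-c\min\Big\{\frac M{A+\gamma/A},
\Big(\frac{N_*}N\Big)^{1/6}\Big\}\Big).
\]
If $N\ge CN_*$ and $M\ge\gamma/\alpha$, then
$p^*_{M,\infty}(N)\asymp\gamma/M^2$.
\item[(b)] For $0<\delta\le1/2$, let $M^*$ be the least $M$ with
$p^*_{M,\infty}(N)\le\delta$. There are $c',C'>0$, depending only on $\alpha$
and $\gamma$, such that
\[
c'\min\{\delta^{-1/2},N^{1/6}\}\le M^*\le
C'\min\{\delta^{-1/2},N^{1/6}\log(1/\delta)\}.
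\]
\end{enumerate}
\end{corollary}

For comparison, the training mean needs order $1/\delta$ examples for small
$\delta$, by \eqref{eq:atom} below. The guarantee of \citet{lm19} needs order
$\tau+\log(1/\delta)$, and $\tau$ can be of order $\sqrt N$ in $\PN$.

Width thus has two effects. It helps when it raises $d_2$: under the growth
conditions of \citet{cheng}, which give $d_2=\Omega(N)$ \citep{zhang},
Theorem~\ref{thm:minimax} improves the population rate from $O(1/(MN))$ to
$O(1/(M^2N))$. At fixed effective dimensions it can hide harmful examples, but
the cost in sample size grows only like $N^{1/6}$.

\section{Numerical Illustration}

We ran no experiments. Table~\ref{tab} evaluates the certificates at the values
$d_\parallel=11.740$ and $d_2=9.525$ that \citet{zhang} report for width
$3072$. Our constants are not optimized, and at the budgets $M=K\le8$ used in
their main experiments, $B_{\mathrm{exact}}$ remains the smallest of the three.

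\begin{table}[h]
\centering
\begin{tabular}{rrccc}
\toprule
$M$&$K$&$B_{\mathrm{exact}}$&$B_{\mathrm{sharp}}$&$B_{\mathrm{val}}$\\
\midrule
$30{,}000$&$30{,}000$&$5.7$&$5.7$&$3.2$\\
$48{,}000$&$30{,}000$&$4.6$&$2.9$&$3.1$\\
$30{,}000$&$3\times10^7$&$2.8$&$2.8$&$0.065$\\
\bottomrule
\end{tabular}
\caption{Misalignment certificates, in units of $10^{-6}$.}\label{tab}
\end{table}

\section{Conclusion}

Under second moments alone, we determined the worst-case misalignment of the
sample means to first order, the optimal width-free rate \eqref{eq:rate} over
all rules, and the width below which exponential confidence is possible. Our
lower bounds range over all laws allowed by Assumption~\ref{ass}; we do not
claim that trained networks produce the extremal ones. We leave open whether
every rule must pay the mixed term $1/(MKd_2)$ when $M<d_\parallel/d_2$, and
what the exact logarithmic factor in Corollary~\ref{cor:width}(b) is.

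\appendix
\section*{Supplementary Material}

Our three directions commute with rescaling of $q$. In the proofs of upper
bounds and of Theorem~\ref{thm:mean}(a), we therefore take $\|\bar\mu\|=1$.
Then $\bar\mu^\top\Sigma\bar\mu\le\alpha$, $\tr(\Sigma^2)\le\gamma$, and
$\|\Sigma\|_{\mathrm{op}}\le\sqrt\gamma$. We often use the identity
$\E(X^\top Y)^2=\tr(\operatorname{Cov}X\operatorname{Cov}Y)$ for independent
centered vectors.

\section{Proof of Theorem~\ref{thm:mean}}

Let $\xi_1,\dots,\xi_M$ be the centered training gradients and
$\xi_{M+1},\dots,\xi_{M+K}$ the centered test gradients. Put
$X_i=-\bar\mu^\top\xi_i/M$ for $i\le M$ and $X_i=-\bar\mu^\top\xi_i/K$ for
$i>M$. Then
\[
D:=1-\mu_M^\top g_K=\sum_iX_i-W,
\qquad W:=(\mu_M-\bar\mu)^\top(g_K-\bar\mu).
\]
We have $p_{M,K}=\Pr(D\ge1)$, $J(t)=\sum_i\Pr(X_i\ge t)$,
$\sum_i\E X_i^2\le v$, and $\E W^2\le w$. If $v>1/9$, then
$r/\varepsilon^2\ge9r\ge315v^2>\max\{1,v\}$. Since $J(1+\varepsilon)\le v$,
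parts (a) and (b) are then trivial. We assume $v\le1/9$ in Steps 1--4.

\paragraph{Step 1: no large summand.}
Let $X_i'=\min\{X_i,1/3\}$, so that $\E X_i'\le0$ and
$\E X_i'^2\le\E X_i^2$. Because $(e^x-1-x)/x^2$ is increasing,
\[
\E e^{\lambda X_i'}\le\exp\big(9e^{\lambda/3}\,\E X_i^2\big)
\qquad(\lambda>0).
\]
Choose $e^{\lambda/3}=2/(9v)\ge2$. Markov's inequality gives
$\Pr(\sum_iX_i'\ge2/3)\le e^2(9v/2)^2\le150v^2$. Also
$\Pr(W\le-1/3)\le9w$. Hence
\begin{equation}\label{eq:nojump}
\Pr\big(D\ge1,\ \max_iX_i\le1/3\big)\le150v^2+9w.
\end{equation}

\paragraph{Step 2: fluctuations around a large summand.}
Let $\Gamma_i=\E[(D-X_i)^2\mid\xi_i]$. For $i\le M$, write
$\Delta=M^{-1}\sum_{l\le M,\,l\ne i}\xi_l$ and $\Delta'=g_K-\bar\mu$. Then
\[
X_i-D=\bar\mu^\top\Delta+(\bar\mu+\xi_i/M)^\top\Delta'+\Delta^\top\Delta'.
\]
Given $\xi_i$, the three terms are centered and uncorrelated. Thus
\[
\Gamma_i\le\frac\alpha M+\frac{2\alpha}K
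+\frac{2\xi_i^\top\Sigma\xi_i}{M^2K}+w
\le2v+w+\frac{2\xi_i^\top\Sigma\xi_i}{M^2K}.
\]
The expectations of the last term sum to at most $2w$ over $i\le M$. The same
bounds hold for $i>M$ with $M$ and $K$ exchanged. Since
$\sum_i\Pr(X_i>1/3)\le9v\le1$,
\begin{equation}\label{eq:cond}
\sum_i\E\big[\Gamma_i\one\{X_i>1/3\}\big]\le9v(2v+w)+4w\le18v^2+5w.
\end{equation}

\paragraph{Step 3: part (a).}
Let $\phi_\varepsilon(x)=\min\{1,(x-1+\varepsilon)_+/\varepsilon\}$. We claim
that
\[
\Pr(D\ge1\mid\xi_i)\le\phi_\varepsilon(X_i)^2+\Gamma_i/\varepsilon^2.
\]
This is clear if $X_i\ge1$. If $X_i<1$, then $D\ge1$ implies
$\phi_\varepsilon(X_i)+(D-X_i)/\varepsilon\ge1$. The conditional second moment
of the left side is the claimed bound, because $\E[D-X_i\mid\xi_i]=0$.

Apply the claim on each event $\{X_i>1/3\}$ and add \eqref{eq:nojump}. By
\eqref{eq:cond} and $9\le\varepsilon^{-2}$,
\begin{equation}\label{eq:ramp}
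p_{M,K}\le M\,\E\phi_\varepsilon(Z/M)^2+K\,\E\phi_\varepsilon(Z/K)^2
+r/\varepsilon^2.
\end{equation}
The upper bound follows from $\phi_\varepsilon(x)\le\one\{x\ge1-\varepsilon\}$.

For the lower bound, let $F_i=\{X_i\ge1+\varepsilon,\ D\ge1\}$. Conditional
Chebyshev and \eqref{eq:cond} give
$\sum_i\Pr(F_i)\ge J(1+\varepsilon)-(18v^2+5w)/\varepsilon^2$. Independence of
the $X_i$ gives $\sum_{i<l}\Pr(F_i\cap F_l)\le v^2/2$. Bonferroni's inequality
finishes the proof of (a).

\paragraph{Step 4: part (b).}
By symmetry assume $K\le M$, and let $\phi=\phi_{1/3}$. By \eqref{eq:ramp} and
$\E Z^2\le\alpha$, it suffices to prove
\[
\Phi(z):=M\phi(z/M)^2+K\phi(z/K)^2\le\kappa z^2\qquad(z\in\mathbb R).
\]
For $z\le0$ we have $\Phi(z)=0$, and for $z\ge M$ we have
$\Phi(z)=M+K\le\kappa z^2$. The ratio $\Phi(z)/z^2$ is nondecreasing on
$(0,K]$, because $\phi(x)/x$ is nondecreasing on $(0,1]$. It remains to treat
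$z=(1-s)M\in[K,M]$. If $s\ge1/3$, then $\Phi(z)=K\le z^2/K$. If $s<1/3$, then
$\Phi(z)=K+M(1-3s)^2$, and $K\le(1-s)M$ gives
\[
\frac{M+K}{M^2}z^2-\Phi(z)=M(4s-8s^2)-K(2s-s^2)\ge Ms(2-5s-s^2)\ge0.
\]

\paragraph{Step 5: part (c).}
Let $j$ be a positive integer and $0<x\le\min\{\alpha/j,1/3\}$. Along a fixed
unit vector, let $q=1-j$ with probability $\pi=x(1-2x)/j$ and $q=1$ otherwise.
The mean is $1-j\pi\ge1-x$, and
\[
\frac1{d_\parallel}=\frac{j^2\pi(1-\pi)}{(1-j\pi)^2}
\le\frac{jx(1-2x)}{(1-x)^2}\le\alpha,
\qquad\frac1{d_2}=\frac1{d_\parallel^2}\le\gamma.
\]
So this law lies in $\PN$. A sample of size $j$ with exactly one rare value has
mean zero, and this has probability
\begin{equation}\label{eq:atom}
j\pi(1-\pi)^{j-1}\ge x(1-2x)(1-x)\ge x-3x^2.
\end{equation}

Assume $K\le M$. We may also assume $v\le1/3$, since $\kappa\alpha\le v$.
Taking $j=K$ and $x=\alpha/K$ gives $p_{M,K}\ge\alpha/K-3v^2$. Now take $j=M$
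and $x=\alpha/M\le v/2$. Exactly one rare value among all $M+K$ gradients
causes misalignment, whichever sample contains it. As $(M+K)\pi\le2x$,
\[
p_{M,K}\ge\frac{(M+K)\alpha}{M^2}(1-2x)^2\ge\frac{(M+K)\alpha}{M^2}-2v^2.
\]
One of the two laws proves (c). \qed

\section{Proof of Theorem~\ref{thm:minimax}}

\subsection{Upper Bounds}

Let $s_i=\bar\mu^\top U_i$ and $s=\bar\mu^\top\uval$. By Chebyshev's
inequality, $\Pr(s_i<1/3)\le9\alpha/(4m)$ and $\Pr(s_i<2/3)\le9\alpha/m$. In
particular $\Pr(s<1/3)\le5\alpha/m$.

The event $s<1/3$ can occur in two ways. In the first, the rejected block has
$s_i<2/3$. By independence this has probability at most
$2\cdot\frac{9\alpha}{4m}\cdot\frac{9\alpha}m\le41\gamma/m^2$. In the second,
the rejected block $U_i$ has $s_i\ge2/3$. Then $(U_i-\uval)^\top\bar\mu>1/3$
while $(U_i-\uval)^\top V\le0$, so
\[
|(U_1-U_2)^\top(V-\bar\mu)|>1/3.
\]
The left side has second moment at most $2\gamma/m^2$, so this has probability
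at most $18\gamma/m^2$. Therefore
\begin{equation}\label{eq:val}
\Pr(s<1/3)\le\min\{5\alpha/m,\ 59\gamma/m^2\}.
\end{equation}

Let $\Pi=I-\bar\mu\bar\mu^\top$. When $s\ge1/3$, we have
$\uval/s=\bar\mu+\Pi\uval/s$. Given the training sample, Chebyshev's inequality
then bounds the probability of $\uval^\top g_K\le0$ by
\[
\frac{\|\Sigma^{1/2}\uval\|^2}{Ks^2}\le
\frac1K\Big(\sqrt\alpha+3\max_{i=1,2}\|\Sigma^{1/2}\Pi U_i\|\Big)^2.
\]
Each $\Pi U_i$ is centered, and
$\E\|\Sigma^{1/2}\Pi U_i\|^2=\|\Pi\Sigma\Pi\|_F^2/m\le\gamma/m$. The triangle
inequality in $L^2$ and \eqref{eq:val} prove (a).

For (b), use primes for the test sample and write
$\uval^\top\uval'=ss'+\uval^\top\Pi\uval'$. If $s,s'\ge1/3$, misalignment
forces $|U_i^\top\Pi U_l'|\ge1/9$ for one of four pairs $(i,l)$. Each of these
products has second moment at most $\gamma/(mm')$. The total probability is at
most
\[
\frac{59\gamma}{m^2}+\frac{59\gamma}{m'^2}+\frac{324\gamma}{mm'}
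\le111\gamma\Big(\frac1m+\frac1{m'}\Big)^2.
\]

\subsection{Lower Bounds}

Every rule fails when $g_K=0$. So \eqref{eq:atom} with $j=K$ proves the first
claim of (c), which is trivial if $\alpha/K>1/3$ or $K=\infty$. It also gives
$p^*_{M,K}(N)\ge\frac12\min\{\alpha/K,1/6\}$. This proves the second claim when
$K<M$, since then $\delta_*\le\alpha/K$. It remains to show that
$p^*_{M,K}(N)\ge c\delta_*$ for $M\le K\le\infty$.

We draw the law at random so that one training example can oppose the mean
while the training sample looks exactly like Gaussian data. The strength of
that example is then matched to the way the rule spreads its weight.

\paragraph{Step 1: the laws.}
Let $\delta=c_0\delta_*$, where $c_0\le1/4$ is a small universal constant.
Constants $c,C$ in Steps 2--5 do not depend on $c_0$. Write $n=n_*$ and
$\omega=n/M\le1$. Taking the constant in the width condition to be $c_0^{-2}$,
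we have
\[
N\ge n^2/\delta^2,\qquad 1\le n\le1/\delta,\qquad(1-\omega)/\omega\le\alpha/2.
\]
Define scales $t_j=2^jn\sqrt\delta$ for $0\le j\le L$, where $L$ is determined
by $8n\le t_L<16n$. Put
\[
R_j=t_j\delta^{-1/4},\quad
\pi_j=\frac{4^{-j}}{16n}=\frac{\delta n}{16t_j^2},\quad
b=32n\delta^{1/4},\quad
\pi'=\frac1{16n},\quad
T=\frac{256n^2}{\sqrt\delta}.
\]
In \emph{model $j$}, a label $\theta$ equals $R_j$ or $-R_j$ with probability
$\pi_j/2$ each, equals $-b$ with probability $\pi'$, and is $0$ otherwise. We
treat these four outcomes as distinct even if $R_j=b$. In the \emph{null
model}, $\theta=0$. In every model,
\[
\theta^2\le T,\qquad|\E\theta|\le2\delta^{1/4},\qquad
\E\theta^2\le65n\sqrt\delta.
\]
Draw $a,e\sim\mathcal N(0,I/N)$ independently, once for all examples. Given
$(a,e)$, the gradients are independent copies of
\[
q=\beta\big(a+\theta e+\sqrt{T-\theta^2}\,G\big),
\]
where $\beta\sim\mathrm{Bernoulli}(\omega)$, $\theta$, and
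$G\sim\mathcal N(0,I/N)$ are independent.

\paragraph{Step 2: the laws are admissible.}
Let $\mathcal G$ be the event that $\|a\|^2,\|e\|^2\in[1/2,3/2]$ and
$|a^\top e|\le\delta^{1/4}$. By Chebyshev's inequality,
\begin{equation}\label{eq:bad}
\Pr(\mathcal G^c)\le\frac{16}N+\frac1{N\sqrt\delta}\le17\delta^{3/2}.
\end{equation}
Fix $(a,e)\in\mathcal G$. Given $\beta=1$, the gradient has mean and covariance
\[
\mu_0=a+(\E\theta)e,\qquad
\Sigma_0=\operatorname{Var}(\theta)\,ee^\top+\frac{T-\E\theta^2}N\,I.
\]
For small $c_0$ we have $\|\mu_0\|\ge1/2$ and
$|e^\top\mu_0|\le5\delta^{1/4}$. Also $T/N\le256\,\delta n$ and
$T/\sqrt N\le256\,n\sqrt\delta$. Hence
\[
\mu_0^\top\Sigma_0\mu_0/\|\mu_0\|^4\le C\delta n,\qquad
\|\Sigma_0\|_F/\|\mu_0\|^2\le Cn\sqrt\delta.
\]
The vector $q$ has mean $\omega\mu_0$ and covariance
$\omega\Sigma_0+\omega(1-\omega)\mu_0\mu_0^\top$. Therefore, for small $c_0$,
\[
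\frac1{d_\parallel}\le C\delta M+\frac\alpha2\le\alpha,\qquad
\frac1{\sqrt{d_2}}\le CM\sqrt\delta+\frac\alpha2\le\sqrt\gamma.
\]
Thus on $\mathcal G$ the law of $q$ lies in $\PN$, in every model.

\paragraph{Step 3: the null model.}
Fix a rule $\uh$. From now on, probabilities also average over $(a,e)$. Let $S$
be the set of training indices with $\beta_i=1$. Define the following functions
of the training gradients and the rule's randomness:
\[
\widehat a=\frac{\sum_{i\in S}q_i}{|S|+T},\qquad
h_i=\frac{\uh^\top(q_i-\widehat a)}T\ \ (i\in S),\qquad
h=\sum_{i\in S}h_i=\uh^\top\widehat a.
\]
Write $\Pr_0$ and $\E_0$ for the null model. There the vectors $\zeta_i=q_i-a$,
$i\in S$, are independent $\mathcal N(0,TI/N)$ and independent of $a$. So
$\widehat a$ is the posterior mean of $a$.

In any model,
\[
g_K=\bar\beta a+\Theta e+G',
\]
where $\bar\beta$ and $\Theta$ are the test averages of $\beta$ and
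$\beta\theta$. Given the test labels, $G'$ is a centered Gaussian vector
independent of $(a,e)$ and of the training sample. For $K=\infty$, read
$\bar\beta=\omega$, $\Theta=\omega\E\theta$, and $G'=0$. Given all labels
$(\beta,\theta)$, the training gradients and $g_K$ are jointly Gaussian.
Conditioning also on the training gradients and the rule's randomness,
$\uh^\top g_K$ is Gaussian, possibly degenerate. The rule therefore fails with
conditional probability at least $1/2$ whenever this Gaussian has nonpositive
mean.

In the null model that mean is $\bar\beta h$. If $\Pr_0(h\le0)\ge1/2$, the rule
fails in the null model with probability at least $1/4$, and we go to Step 6.
Otherwise, since $\E_0|S|=n$, the event
\[
\mathcal E=\{h>0,\ |S|\le4n\}
\]
satisfies $\Pr_0(\mathcal E)\ge1/4$.

\paragraph{Step 4: one hidden example.}
Work in model $j$ and condition on $S$, with $|S|\le4n$. For $i\in S$, let
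$H_i$ be the event that $\theta_i=R_j$ and $\theta_l=0$ for all other $l\in S$.
These events are disjoint, and
\[
\Pr(H_i\mid S)=\frac{\pi_j}2(1-\pi_j-\pi')^{|S|-1}\ge\frac{\pi_j}4.
\]
On $H_i$, the vector $\zeta_i=R_je+(T-R_j^2)^{1/2}G_i$ is again
$\mathcal N(0,TI/N)$, and $e$ appears in no other training gradient. So, given
$S$ and $H_i$, the vector $a$ and the training gradients have exactly their
null joint law. Moreover $\E[e\mid a,(\zeta_l)_{l\in S}]=R_j\zeta_i/T$, so the
posterior mean of $e$ is $R_j(q_i-\widehat a)/T$. The conditional mean of
$\uh^\top g_K$ is thus
\begin{equation}\label{eq:post}
\bar\beta h+\Theta R_jh_i.
\end{equation}

Let $\mathcal T=\{\Theta\le-\delta^{1/4}\bar\beta\}$, an event that depends only
on the test labels. We claim $\Pr(\mathcal T)\ge c$. For $K=\infty$ the event
is certain, as $\E\theta=-2\delta^{1/4}$. For finite $K\ge M$ we use the
Paley--Zygmund inequality: a binomial variable with mean $\lambda$ is at least
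$\lambda/2$ with probability at least $\lambda/(4+4\lambda)$. The number $K'$
of test examples with $\beta=1$ has mean at least $n\ge1$, so $K'\ge n/2$ with
probability at least $1/8$. Given such a $K'$, at least $K'\pi'/2$ of these
examples have label $-b$ with probability at least $1/132$. By symmetry, their
labels $\pm R_j$ have nonpositive sum with conditional probability at least
$1/2$. Since $b\pi'/2=\delta^{1/4}$, these three events imply $\mathcal T$.

If $\mathcal T$ and $\mathcal E$ hold and $h_i\ge h/t_j$, then \eqref{eq:post}
is at most $\bar\beta(h-t_jh_i)\le0$. Let $\nu_j=\#\{i\in S:h_i\ge h/t_j\}$.
Summing over the events $H_i$ and averaging over $S$, we obtain
\begin{equation}\label{eq:modelj}
\Pr(\uh^\top g_K\le0\text{ in model }j)\ge
c\,\pi_j\,\E_0[\nu_j\one_{\mathcal E}].
\end{equation}

\paragraph{Step 5: choosing the scale.}
On $\mathcal E$, the terms $h_i<h/t_L$ sum to at most $4nh/t_L\le h/2$. For
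$j\ge1$, the terms in $[h/t_j,h/t_{j-1})$ sum to at most $2h\nu_j/t_j$. If
$\nu_0=0$ there are no other terms, and $\sum_ih_i=h$ forces
$\sum_{j\ge1}\nu_j/t_j\ge1/4$. In either case
\[
\nu_0+4\sum_{j=1}^L\frac{\nu_j}{t_j}\ge1\qquad\text{on }\mathcal E.
\]
Let $Q=\max_j\pi_j\E_0[\nu_j\one_{\mathcal E}]$. Taking expectations and using
$\sum_jt_j\le32n$ and $n\le1/\delta$,
\[
\frac14\le Q\Big(\frac1{\pi_0}+\sum_{j=1}^L\frac4{t_j\pi_j}\Big)
=Q\Big(16n+\sum_{j=1}^L\frac{64t_j}{\delta n}\Big)\le\frac{2064\,Q}\delta.
\]
By \eqref{eq:modelj}, the rule fails with probability at least $c\delta$ in
some model $j$.

\paragraph{Step 6: fixing the law.}
In both cases of Step 3, some model has failure probability at least
$c_1\delta$, where $c_1$ is universal and independent of $c_0$. Choose $c_0$ so
that also $17\sqrt{c_0}\le c_1/2$. By \eqref{eq:bad}, some fixed
$(a,e)\in\mathcal G$ has failure probability at least $c_1\delta/2$. By Step 2,
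its law belongs to $\PN$. \qed

\section{Proof of Corollary~\ref{cor:expansion}}

By the chain rule, the derivative at $\eta=0$ of the average test loss of
$f_\eta$ is $-\uh^\top g_K$. It is negative with probability at least $1-B$, by
\eqref{eq:source}, Theorem~\ref{thm:mean}(b), and
Theorem~\ref{thm:minimax}(a). \qed

\section{Proof of Theorem~\ref{thm:width}}

We use two known inequalities. By Hoeffding's inequality, if $k$ independent
events each have probability at most $1/4$, then at least half of them occur
with probability at most $e^{-k/8}$. By \citet{ps}, independent centered bounded
vectors $z_l$ in a Hilbert space satisfy
\begin{equation}\label{eq:ps}
\E\cosh\Big(\lambda\Big\|\sum_lz_l\Big\|\Big)\le
\prod_l\E\big(e^{\lambda\|z_l\|}-\lambda\|z_l\|\big)\qquad(\lambda>0).
\end{equation}
Put $\epsilon=m_*/m$. By the choice of $C$, we may assume that $\epsilon$ is
below any fixed universal constant. Note that $1\le A\le m_*$ and
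$\sqrt\gamma\le A+\gamma/A\le m_*$.

\paragraph{Step 1: the radius.}
Let $m_0=\lceil48A\rceil\le49A\le m$, and set
\[
\rho_-=\inf\{t\ge0:\Pr(\|q\|>t)\le1/(16A)\},\qquad
\rho_+^2=20m_0(1+\tau).
\]
The largest of $m_0$ norms is below $\rho_-$ with probability at most
$(1-1/(16A))^{m_0}\le e^{-3}$. It exceeds $\rho_+$ with probability at most
$1/20$, because $\E\|q\|^2=1+\tau$. Except with probability $e^{-k/8}$, the
median $\rho$ therefore lies in $[\rho_-,\rho_+]$. We condition on such a value
of $\rho$. Then
\[
\Pr(\|q\|>\rho)\le1/(16A),\qquad\rho^2\le980A(1+\tau).
\]

\paragraph{Step 2: half of the candidates are aligned.}
Let $\widetilde q=q\one\{\|q\|\le\rho\}$ and $\widetilde\mu=\E\widetilde q$.
Since $\E(\bar\mu^\top q)^2\le A$, Cauchy--Schwarz gives
$\bar\mu^\top\widetilde\mu\ge3/4$. Chebyshev's inequality then gives
$\Pr(\bar\mu^\top U_i<1/2)\le16A/m\le1/4$. Except with probability $e^{-k/8}$,
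there is a set $I_0$ of $k/2$ indices with $\bar\mu^\top U_i\ge1/2$.

\paragraph{Step 3: the total validation noise is small.}
Let $\sigma_i=\|\Sigma^{1/2}U_i\|/\sqrt m$. We have
\[
\widetilde\mu=\bar\mu\Pr(\|q\|\le\rho)-\E\big[(q-\bar\mu)\one\{\|q\|>\rho\}\big].
\]
For a unit vector $u$, the variable $u^\top\Sigma^{1/2}(q-\bar\mu)$ has variance
$u^\top\Sigma^2u\le\gamma$. Cauchy--Schwarz therefore gives
$\|\Sigma^{1/2}\widetilde\mu\|\le\sqrt\alpha+\sqrt{\gamma/(16A)}\le2\sqrt{m_*}$.
Hence
\[
\sigma_i\le2\sqrt\epsilon+\Big\|\sum_{l=1}^mz_l\Big\|,\qquad
z_l=m^{-3/2}\Sigma^{1/2}(\widetilde q_l-\widetilde\mu),
\]
where $l$ runs over block $i$. These vectors are independent and centered, with
\[
\|z_l\|^2\le\frac{4\sqrt\gamma\rho^2}{m^3}\le7840\,\epsilon^3,\qquad
\sum_l\E\|z_l\|^2\le\frac{\E\|\Sigma^{1/2}q\|^2}{m^2}
\le\frac{\alpha+\gamma}{m^2}\le2\epsilon^2.
\]
For small $\epsilon$ we have $32\|z_l\|\le1$. Apply \eqref{eq:ps} with
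$\lambda=32$, and use $e^x-x\le1+x^2$ on $[0,1]$. For small $\epsilon$ this
yields
\[
\E e^{32\sigma_i}\le2\exp\big(64\sqrt\epsilon+2048\epsilon^2\big)\le e.
\]
The $\sigma_i$ are independent, so $\Pr(\sum_i\sigma_i\ge k/16)\le e^{-k}$.

\paragraph{Step 4: selection.}
Given $U_i$, the variables $U_i^\top V_1,\dots,U_i^\top V_k$ are independent,
with mean $\bar\mu^\top U_i$ and variance $\sigma_i^2$. Each deviates from its
mean by more than $2\sigma_i$ with probability at most $1/4$. Except with
probability $ke^{-k/8}$, the score of every $U_i$ is therefore within
$2\sigma_i$ of $\bar\mu^\top U_i$.

Let $I_1$ be the selected set. Its total score is at least that of $I_0$, and
indices common to both sets cancel. Outside the exceptional events,
\[
\sum_{i\in I_1}\bar\mu^\top U_i\ge\sum_{i\in I_0}\bar\mu^\top U_i
-2\sum_{i=1}^k\sigma_i\ge\frac k4-\frac k8=\frac k8.
\]
Thus $\utrim^\top\bar\mu\ge1/4$. The exceptional probabilities sum to at most
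$(k+3)e^{-k/8}$. \qed

\section{Proof of Corollary~\ref{cor:width}}

Cauchy--Schwarz gives $\tau\le\sqrt{N\gamma}$. Throughout $\PN$, therefore,
\[
m_*\le\overline m:=A+\gamma/A+(A\gamma\sqrt N)^{1/3}
=A+\gamma/A+M(N/N_*)^{1/6}.
\]
Apply Theorem~\ref{thm:width} with the largest even $k\le M/(C\overline m)$.
This proves the exponential bound in (a). If no such $k\ge2$ exists, that bound
is trivial after enlarging its constant.

If $M\ge\gamma/\alpha$, then $M\ge\sqrt\gamma\ge\alpha$. It follows that
$\delta_*=\gamma/M^2$ and $n_*\le2M/A$, so $n_*^2/\delta_*^2\le4N_*$.
Theorem~\ref{thm:minimax} now gives the second claim of (a). For $M<3$, its
upper bound comes instead from Chebyshev's inequality for $\mu_M$ when
$\alpha\le\gamma$. When $\alpha>\gamma$ and $M<3$, the upper bound requires a
separate remark, given below.

For (b), the upper bounds follow from Theorem~\ref{thm:minimax}(a), and from
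Theorem~\ref{thm:width} with $k$ of order $\log(1/\delta)$. For the lower
bound, note that $\delta_*\ge\min\{1,\alpha,\gamma\}/M^2$ and $n_*\le M$. The
width condition of Theorem~\ref{thm:minimax}(c) thus holds whenever
$M\le c'N^{1/6}$. In that case $p^*_{M,\infty}(N)\ge c\delta_*>\delta$ if also
$M\le c'\delta^{-1/2}$, for sufficiently small $c'$. \qed

\paragraph{Remark on very small samples.}
The validated direction needs three examples. Accordingly, the upper halves of
the equivalences $\asymp$ in \eqref{eq:rate}, in the sentence after it, and in
Corollary~\ref{cor:width}(a) are asserted only for $M\ge3$, as in
Theorem~\ref{thm:minimax}(a). All lower bounds, the exponential bound, and
Corollary~\ref{cor:width}(b) hold without this restriction.

\end{document}
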